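# Assigning constraints to blocks in bi-level MDO architectures: local convergence without separability, and its worst-case cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bi-level multidisciplinary design optimization (MDO) architecture of David, Gallard and Rondepierre, the lower problem is solved by block coordinate descent, and each constraint is enforced by a single block. Their analysis requires each constraint to be insensitive, to first order, to the other blocks. This paper asks whether a good assignment of the constraints to the blocks can replace that assumption.

For convergence, it can. At any solution satisfying linear independence, strict complementarity and second-order sufficiency, some assignment gives local linear convergence, once the blocks exchange multipliers and are suitably damped.

For speed, it cannot. For every large even $p$, there is a polynomially conditioned linear program with $p$ scalar blocks which is hard for all one-to-one assignments, all block orders and all fixed relaxation factors in $[-1/p,2]$. Any convergence factor that survives a constant relative error on the relaxation factors is at least $1-e^{-cp/\log p}$. Even with exact tuning, the worst-case cumulative error is at least $e^{c\sqrt p}$. The exponent $p/\log p$ is optimal up to the logarithm within this class of methods.

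**Keywords:** Multidisciplinary Optimization (MDO), Bi-level optimization, Block Coordinate Descent (BCD), Fisher–Fuller theorem, Random matrices

## 1 Introduction

Distributed MDO architectures split a design problem between teams that control different variables. In the BL-BCD-MDF architecture of David, Gallard and Rondepierre [8], a system optimizer handles the shared variables $x_0$. The local variables $x_1,\dots,x_p$ are then optimized one block at a time, and each block enforces only its own constraints. The convergence analysis rests on First-Order Separability (**FOS**): the constraints of one block have zero derivatives with respect to the variables of the others.

The block in charge of a constraint is a modelling choice. A stress constraint that depends on both shape and sizing variables could be given to either team. This raises the following question: *when FOS fails, can the constraints be reassigned so that the blocks converge, and how fast is the best assignment?*

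The closest algorithm is the decomposition of Conejo, Nogales and Prieto [6], where each block keeps its own constraints and prices the others. It converges locally under a spectral radius condition expressing weak coupling, and otherwise requires a conjugate gradient correction on the coupled system. Augmented Lagrangian coordination [17] follows another route and penalizes the coupling.

For square linear systems, the pairing of equations with variables is a classical subject in economics [15] and process control [4]. Fisher and Fuller [11] proved that a matrix with nonzero leading principal minors can be stabilized by a diagonal factor, see also [1]. Corfmat and Morse [7] showed that every nonsingular system admits a pairing and gains for which the decentralized iteration converges. Such constructions use widely separated gains, typically $\epsilon,\epsilon^2,\dots,\epsilon^p$ [14], and are therefore exponentially slow. A recent survey is [16]. To our knowledge, no superpolynomial lower bound valid for all pairings was known for polynomially conditioned systems.

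The main contribution of this paper is such a bound, for parallel and sequential sweeps with fixed relaxation factors in $[-1/p,2]$. If the tuning must tolerate a constant relative error, the best assignment needs between $e^{cp/\log p}$ and $e^{Cp}$ sweeps per digit of accuracy in the worst case, over polynomially conditioned problems of the form (5) below. The time-scale separation of Fisher and Fuller is thus nearly unavoidable.

The proof bounds the probability that $\Omega G$ is stable, where $G$ is a real Gaussian matrix, uniformly over all invertible $\Omega$. For $\Omega=I$, stability is a known large deviation event of speed $p^2$ [2], whose rate in the complex case is computed in [5]. Here the eigenvalues may spread over many scales, and the dependence on the number of scales is what matters.

The paper is organized as follows. Section 2 defines assignments and the algorithm. Section 3 proves that a convergent assignment exists at every regular solution. Section 4 proves the lower bound, a nearly matching upper bound, and a variant in which the blocks share constraints.

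## 2 From first-order separability to constraint assignments

### 2.1 Lower level problem

We fix $x_0$, eliminate the couplings by the multidisciplinary analysis, and count the bounds among the constraints. The lower problem of [8] becomes

$$\min_{x=(x_1,\dots,x_p)} f(x)\quad\text{s.t.}\quad g_a(x)\le 0,\quad a=1,\dots,n_c, \tag{1}$$

with $f$ and $g$ of class $C^2$. Its Lagrangian is $\mathcal L=f+\lambda^\top g$.

**Definition 2.1 (Regular solution).** A Karush–Kuhn–Tucker (KKT) pair $(x^*,\lambda^*)$ is *regular* if the active gradients are linearly independent, the active multipliers are positive, and $\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on the kernel of the active gradients.

By Fiacco's theorem [10], a regular solution of a problem with $C^2$ dependence on a parameter extends to a locally unique $C^1$ family of regular solutions with the same active set.

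**Definition 2.2 (Assignment).** An *assignment* is a partition of the constraints into possibly empty sets $I_1,\dots,I_p$. Block $i$ *owns* the constraints in $I_i$. The assignment is *admissible* if, for each $i$, the partial gradients $\nabla_{x_i}g_a(x^*)$ of the active constraints in $I_i$ are linearly independent.

Admissibility is the constraint qualification of the block problems. At a regular solution it is implied by FOS, which states that $\nabla_{x_k}g_a(x^*)=0$ for $a\in I_i$ and $k\ne i$.

### 2.2 The relaxed BCD algorithm

Let $x[t]$ denote $x$ with its $i$-th block replaced by $t$.

> **Algorithm 1: one sweep of the relaxed BCD algorithm**
>
> **Data:** $(x,\lambda)$, an assignment, relaxation factors $\omega_a$, matrices $P_i\succeq0$.
>
> **For** each block $i$:
>
> 1. Compute the local solution $t$, with multipliers $\mu$, of
> $$\min_t\ f(x[t])+\sum_{a\notin I_i}\lambda_ag_a(x[t])+\tfrac12(t-x_i)^\top P_i(t-x_i)\quad\text{s.t.}\quad g_a(x[t])\le(1-\omega_a)g_a(x),\ a\in I_i. \tag{2}$$
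> 2. Set $x_i\leftarrow t$, and $\lambda_a\leftarrow\lambda_a+\omega_a(\mu_a-\lambda_a)$ for $a\in I_i$.

The *schedule* is either sequential, in a fixed order, or parallel, in which case all blocks start from the same $(x,\lambda)$. The BCD-MDF algorithm of [8] is the sequential case with $\omega_a=1$, $P_i=0$ and the multiplier terms deleted.

The multiplier terms are those of [6], and they matter even under FOS. Consider the convex problem with blocks $x_i=(u_i,v_i)$ and

$$f=\sum_{i=1}^2(u_i+u_i^2),\qquad g_1=(v_1-2v_2)^2-u_1,\qquad g_2=(v_2-2v_1)^2-u_2 .$$

The origin is regular, FOS holds there, and each block problem has a unique minimizer. Yet BCD-MDF performs $v_1\leftarrow2v_2$ and $v_2\leftarrow2v_1$, and moves away from the origin. Proposition 3.3 of [8], whose proof differentiates the FOS identity, should therefore be read with FOS holding in a neighborhood of $x^*$.

## 3 Existence of a convergent assignment

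**Proposition 3.1.** Let $(x^*,\lambda^*)$ be a regular solution of (1), with any partition of the variables into blocks. There exist an admissible assignment, factors $\omega_a\in(0,1]$ and diagonal matrices $P_i\succeq0$ such that, for every schedule, Algorithm 1 is well defined near $(x^*,\lambda^*)$ and converges locally to it, q-linearly in a suitable norm.

The proof uses a quantitative form of the Fisher–Fuller construction. Throughout, $\|\cdot\|$ is the spectral norm and $\rho$ the spectral radius.

**Lemma 3.2.** Let $M=\mathsf L\operatorname{diag}(d)\,\mathsf U$, where $\mathsf L$ and $\mathsf U$ are unit lower and upper triangular, with entries of modulus at most $K$. Let $\Gamma=\operatorname{diag}(\gamma)$ satisfy $\gamma_kd_k>0$ and $|\gamma_j/\gamma_i|\le2(8K)^{-2(j-i)}$ for $j>i$. Then every eigenvalue of $\Gamma M$ has the form $r(1+\xi)$, with $|\xi|\le\frac12$ and $\min_k\gamma_kd_k\le r\le\max_k\gamma_kd_k$.

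*Proof.* Let $S=|\Gamma|^{1/2}$, $\Sigma=\operatorname{sign}\Gamma$ and $\Lambda=\operatorname{diag}(\gamma_kd_k)$. Then $S^{-1}\Gamma MS=\mathsf L'\Lambda\mathsf U'$, with $\mathsf L'=\Sigma S\mathsf LS^{-1}\Sigma$ and $\mathsf U'=S^{-1}\mathsf US$.

The entries of $\mathsf L'$ and $\mathsf U'$ at distance $k\ge1$ from the diagonal have modulus at most $\sqrt2\,8^{-k}$. Both matrices are thus within $\sqrt2/7$ of $I$. Hence $\Gamma M$ is similar to $\mathsf U'\mathsf L'\Lambda=(I+X)\Lambda$, with $\|X\|\le\frac12$.

If $(I+X)\Lambda v=zv$ and $y=\Lambda v$ has unit norm, then $1+y^*Xy=z\,y^*\Lambda^{-1}y$, which gives the claim. ∎

*Proof of Proposition 3.1.* Number the active constraints $1,\dots,m$, and let $B$ be their Jacobian at $x^*$. Split the scalar variables into $u\in\mathbb R^m$ and $v$, so that the columns $B_u$ form an invertible matrix. This splits each block as $x_i=(u_i,v_i)$.

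*1st step: choosing the assignment.* Set $B^{(m)}=B_u$. For $a=m,\dots,1$, obtain $B^{(a-1)}$ from $B^{(a)}$ by setting to zero the entries of row $a$ outside one block. By linearity in that row, the $p$ possible determinants sum to $\det B^{(a)}$. This is the row-sum property of Bristol's relative gains [4]. Choose a block for which the determinant keeps its strict sign, and give constraint $a$ to that block.

The matrix $D=B^{(0)}$ is invertible, and it is block diagonal once its rows are grouped by owner. Its blocks are therefore square and invertible, so the assignment is admissible.

Let $M=B_uD^{-1}$. The first $a$ rows of $B^{(a)}D^{-1}$ are those of $M$, and the others are those of $I$. The $a$-th leading principal minor of $M$ is thus $\det B^{(a)}/\det D>0$. By Lemma 3.2, there is a positive diagonal $\Gamma$ such that both $\Gamma M$ and $\Gamma M^\top$ have their spectra in $\{\operatorname{Re}z>0\}$.

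For the active constraints, take $\omega_a=s\gamma_a$ with $s>0$ small. The inactive constraints receive any owner and $\omega_a=1$. Let $P_i$ be $1/h$ times the projector onto the coordinates $v_i$, with $h>0$ small.

*2nd step: linearizing the sweep.* A nonzero direction of block $i$ that is tangent to its active constraints has a nonzero $v_i$ component. For small $h$, problem (2) at $(x^*,\lambda^*)$ therefore has the regular solution $(x_i^*,\lambda^*_{I_i})$. By Fiacco's theorem, the sweep is a $C^1$ map that fixes $(x^*,\lambda^*)$. It sets the inactive multipliers to zero, so these contribute only zero eigenvalues and can be dropped.

Let $(\delta x,\delta\lambda)$ be the current deviation and $\mathcal H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$. To first order, block $i$ adds to this deviation a vector $(\Delta x,s\Gamma\nu)$, supported on its own variables and constraints, where

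$$(B\Delta x)_{I_i}=-s(\Gamma B\delta x)_{I_i},\qquad r_{u_i}=0,\qquad \Delta v_i=-h\,r_{v_i}, \tag{3}$$

and $r=\mathcal H(\delta x+\Delta x)+B^\top(\delta\lambda+\nu)$. At $h=0$, these equations determine $\Delta v_i=0$, then $\Delta u_i$, then $\nu$. Hence the Jacobian $\mathcal J(h)$ of the sweep extends analytically to $h=0$.

*3rd step: computing the spectral radius.* The matrix $\mathcal J(0)$ is block triangular in the coordinates $(\delta v,D\delta u,\delta\lambda)$. By (3), for every schedule, its diagonal blocks are

$$I,\qquad I-s\Gamma M+O(s^2),\qquad I-s\Gamma M^\top+O(s^2). \tag{4}$$

Fix $s$ so small that the last two have spectral radius below $1$. The eigenvalue $1$ of $\mathcal J(0)$, if present, is then semisimple, and the coordinates $\delta v$ are its left eigenvectors. Its right eigenvectors are given by $\delta x=Z\delta v$ and $(\mathcal H\delta x+B^\top\delta\lambda)_u=0$, where $Z$ parametrizes $\ker B$ by $v$.

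Starting from such a vector, all the increments in (3) are $O(h)$. Since $BZ=0$, this vector also satisfies $(\mathcal H\delta x+B^\top\delta\lambda)_v=Z^\top\mathcal HZ\,\delta v$. One sweep therefore maps $\delta v$ to $\delta v-hZ^\top\mathcal HZ\,\delta v+O(h^2)$.

By first-order perturbation of a semisimple eigenvalue [13, Chapter II], the eigenvalues of $\mathcal J(h)$ near $1$ are $1-h\eta+o(h)$, where $\eta$ ranges over the eigenvalues of $Z^\top\mathcal HZ\succ0$. Thus $\rho(\mathcal J(h))<1$ for small $h>0$, and the sweep is a local contraction in a suitable norm. ∎

**Discussion on the existence result.** No bound on the strength of the coupling is needed, and each block uses only derivatives with respect to its own variables. If the data are jointly $C^2$ in $(x_0,x)$, the same parameters remain valid for nearby $x_0$, by continuity. However, the choice depends on the active Jacobian at the solution, and the factors decrease geometrically. The next section shows that the resulting slowness cannot be avoided in general.

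## 4 Cost of the best assignment

### 4.1 Statement of the lower bound

Let $B$ be an invertible $p\times p$ matrix with positive entries and rows $b_a$. Consider the problem with $p$ scalar blocks

$$\min_{x\in\mathbb R^p}\ \mathbf 1^\top Bx\quad\text{s.t.}\quad -Bx\le0 . \tag{5}$$

Its solution $(0,\mathbf 1)$ is regular, and the admissible assignments are the $p!$ bijections between constraints and blocks. We call *configuration* such an assignment together with a schedule. After relabelling, block $j$ owns constraint $j$ and comes $j$-th in the order.

Near the solution, the objective of (2) is increasing in $t$, with or without the multiplier terms. The constraint of the block is therefore active. Whatever $P_j$ is, the update is $x_j\leftarrow x_j-\gamma_jb_jx$, with *gain* $\gamma_j=\omega_j/b_{jj}$. A sweep multiplies $x$ by

$$T=(I-\gamma_pe_pb_p)\cdots(I-\gamma_1e_1b_1)\quad\text{(sequential)},\qquad T=I-\Gamma B\quad\text{(parallel)}, \tag{6}$$

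where $\Gamma=\operatorname{diag}(\gamma)$. This covers both Algorithm 1 and BCD-MDF.

**Definition 4.1 (Convergence factor with tolerance).** For $\delta\in(0,\frac12]$, let $\rho_\delta(\omega)$ be the largest value of $\rho(T)$ when each $\omega_j$ is multiplied by a number in $[1-\delta,1]$.

We can now state the main result. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Proposition 4.2.** For every sufficiently large even $p$, there is a matrix $B$ with entries in $[\frac12,2]$ and $\operatorname{cond}(B)\le p^C$ such that, for every configuration and every $\omega\in[-1/p,2]^p$:

1. $\displaystyle \rho_\delta(\omega)\ge1-3\exp\Big(-\frac{cp}{\log(p/\delta)}\Big)$ for all $\delta\in(0,\frac12]$;
2. $\displaystyle \sum_{k\ge0}\|T^k\|\ge e^{c\sqrt p}$.

The second statement involves no tolerance. However finely the factors are tuned, some unit initial error produces errors whose sum is at least $e^{c\sqrt p}/p$. The range of $\omega$ contains the usual interval $(0,2)$, as well as the small negative factors used in Section 4.4.

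### 4.2 Stability of a preconditioned Gaussian matrix

If $\rho(T)\le1-e^{-L}$, then the spectrum of $I-T$ lies in

$$\mathcal S_L=\{z\in\mathbb C:\ \operatorname{Re}z>0,\ e^{-L}\le|z|\le2\}.$$

**Proposition 4.3.** Let $p\ge4$ be even, and let $G$ be a $p\times p$ matrix with independent real standard Gaussian entries. For every invertible real matrix $\Omega$ and every $L\ge1$,

$$\mathbb P\big(\operatorname{spec}(\Omega G)\subset\mathcal S_L\big)\le p^{Cp}\exp\Big(-\frac{p^2}{56L}\Big).$$

*Proof. 1st step: block Schur coordinates.* We use a variant of the change of variables in [9]. A flag of real invariant subspaces of $A=\Omega G$, of dimensions $2,4,\dots,p$, gives a decomposition

$$A=Q(Z+N)Q^\top .$$

Here $Q$ is orthogonal, $Z=\operatorname{diag}(Z_1,\dots,Z_{p/2})$ has arbitrary $2\times2$ blocks, and $N$ is strictly block upper triangular.

Vary the flag by $dQ=QX$, with $X$ skew-symmetric and zero on the diagonal blocks. Then $Q^\top dA\,Q=[X,Z+N]+dZ+dN$. For $j>i$, block $(j,i)$ of this matrix equals $X_{ji}Z_i-Z_jX_{ji}$, plus terms involving blocks of $X$ farther below the diagonal. The Jacobian is therefore a constant multiple of

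$$V(Z)=\prod|z_a-z_b|,$$

where the product runs over the unordered pairs of eigenvalues belonging to different blocks.

The density of $A$ is proportional to $\exp(-\frac12\|\Omega^{-1}A\|_F^2)=\exp(-\frac12\|R(Z+N)\|_F^2)$, where $R$ is the triangular factor in the QR factorization of $\Omega^{-1}Q$. The map $N\mapsto RN$ is a bijection of the strictly block upper triangular matrices. Integrating out $N$ thus leaves a function of $Q$ times $\prod_j\exp(-\frac12\|R_jZ_j\|_F^2)$, where the $R_j$ are the diagonal blocks of $R$.

Let $\mathbb E_Q$ denote expectation over independent blocks $Z_j$ with these Gaussian weights. By the area formula, there is a weight $\pi(Q)>0$ such that, for every function $\varphi\ge0$ of the block spectra,

$$\mathbb E\sum_{\text{invariant flags}}\varphi=\int\pi(Q)\,\mathbb E_Q[\varphi V]\,dQ. \tag{7}$$

Almost surely $A$ has a simple spectrum, and hence at most $p!$ invariant flags.

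Let $\mathcal A$ be the set of matrices $Z$ with simple spectrum in $\mathcal S_L$ whose blocks with real eigenvalues span pairwise disjoint intervals. If the spectrum of $A$ is simple and lies in $\mathcal S_L$, then some flag has $Z\in\mathcal A$. Indeed, one can pair conjugate eigenvalues, and pair the real ones, whose number is even, in increasing order. Therefore (7) gives

$$\mathbb P(\operatorname{spec}A\subset\mathcal S_L)\le\int\pi\,\mathbb E_Q[V1_{\mathcal A}]\,dQ,\qquad\int\pi\,\mathbb E_Q[V]\,dQ\le p!. \tag{8}$$

*2nd step: rotating the blocks.* Let $\bar V(Z)$ be the average of $V(Z_1O_1,\dots,Z_{p/2}O_{p/2})$ over independent uniform plane rotations $O_j$. The law of $Z_j$ is invariant under $Z_j\mapsto Z_jO_j$, whatever $\Omega$ is. Hence $\mathbb E_Q[\bar V]=\mathbb E_Q[V]$.

A rotation of angle $\phi$ preserves the determinant of a block $(z_{kl})$. It turns the trace into a sinusoid in $\phi$ with squared amplitude

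$$(z_{11}+z_{22})^2+(z_{12}-z_{21})^2\ge\max(\operatorname{tr}^2,\,4\det).$$

Now $V$ is the modulus of a product of resultants, which has degree at most $p-2$ in each trace. It is thus the modulus of a trigonometric polynomial in the angles, with at most $(2p)^{p/2}$ coefficients. Each coefficient has modulus at most $\bar V$, so

$$\max_{O_1,\dots,O_{p/2}} V(Z_1O_1,\dots,Z_{p/2}O_{p/2})\le(2p)^{p/2}\,\bar V(Z). \tag{9}$$

Define $V_0(Z)=\prod\max(|z_a|,|z_b|)$, over the same pairs as $V$. We claim that, for $Z\in\mathcal A$,

$$V_0(Z)\le e^{3p}(2p)^{p/2}\,\bar V(Z). \tag{10}$$

Call a block *wide* if its eigenvalues are real and their ratio exceeds $e$. List the wide blocks in increasing order and multiply them by alternating signs. Rotate every other block so that its eigenvalues become $\sqrt{\det Z_j}\,e^{\pm i\phi_j}$, with the $\phi_j$ independent and uniform. The amplitude bound makes this possible. Let $z,z'$ be new eigenvalues from different blocks.

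- If one of the two blocks is not wide, the mean value formula gives $\mathbb E\log|z-z'|=\log\max(|z|,|z'|)$.
- If they are consecutive wide blocks, the signs are opposite and $|z-z'|\ge\max(|z|,|z'|)$.
- If they are wide, with $k\ge1$ wide blocks between them, then $|z-z'|\ge(1-e^{-k})\max(|z|,|z'|)$.

Since $-\sum_{k\ge1}\log(1-e^{-k})<1$, the expected new value of $\log V$ is at least the new value of $\log V_0$, minus $2p$.

It remains to compare the new and old values of $V_0$. Only the real blocks that are not wide have changed moduli, and each keeps the product of its two moduli. As the intervals are disjoint, the factor of $V_0$ coming from two real blocks is unchanged. The modulus of a nonreal eigenvalue lies in at most one of the intervals, and it causes a loss of at most $\frac12$ in $\log V_0$. The total loss is at most $p/2$. Some choice of rotations therefore gives $V\ge e^{-3p}V_0(Z)$, and (10) follows from (9).

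*3rd step: repulsion in a half-plane.* Let $Z\in\mathcal A$ and write $z_a=e^{s_a+i\theta_a}$. Then $|\theta_a|<\pi/2$, and the $s_a$ lie in an interval of length $\ell=L+\log2\le2L$. With $\zeta_{ab}=e^{-|s_a-s_b|+i(\theta_a-\theta_b)}$, we have $V/V_0=\prod|1-\zeta_{ab}|$.

Put $\kappa=1-1/p$. For $|\zeta|\le1$,

$$|1-\kappa\zeta|^2-\kappa|1-\zeta|^2=(1-\kappa)(1-\kappa|\zeta|^2)\ge0,\qquad|1-\kappa\zeta|\ge1/p.$$

We use the first inequality for pairs in different blocks. The second lets us add the $2p$ ordered pairs $(a,b)$ that lie within a block. Expanding the logarithm gives

$$2\log\frac V{V_0}\le p+2p\log p-\sum_{k\ge1}\frac{\kappa^k}kE_k,\qquad E_k=\sum_{a,b=1}^pe^{-k|s_a-s_b|}e^{ik(\theta_a-\theta_b)}. \tag{11}$$

The kernel $e^{-k|s-s'|}$ is positive definite, so $E_k\ge0$. On the interval of length $\ell$, consider the measure with density $k/2$ and an atom of mass $\frac12$ at each end. Its mass is $1+k\ell/2$, and its potential for this kernel equals $1$ on the interval. The Cauchy–Schwarz inequality for the kernel then yields

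$$\Big|\sum_ae^{ik\theta_a}\Big|^2\le(1+k\ell/2)\,E_k .$$

For $|\theta|\le\pi/2$ we have $2\cos\theta-\cos2\theta\ge1$. Summing over the eigenvalues gives

$$p^2\le\Big(2\sqrt{(1+\ell/2)E_1}+\sqrt{(1+\ell)E_2}\Big)^2\le(6+4\ell)\big(E_1+\tfrac12E_2\big).$$

Since $\kappa^2\ge\frac12$ and $6+4\ell\le14L$, (11) gives $V\le e^{p/2}p^pe^{-p^2/(56L)}V_0$.

Together with (10), this shows that $V\le p^{Cp}e^{-p^2/(56L)}\bar V$ on $\mathcal A$. We conclude by (8) and $\mathbb E_Q[\bar V]=\mathbb E_Q[V]$. ∎

### 4.3 Proof of the lower bound

Let $\varepsilon=p^{-\alpha}$, where $\alpha$ is a large absolute constant fixed below. Let $w$ be uniform on $[0,1]^p$, and let $H$ be an independent $p\times(p-1)$ standard Gaussian matrix, with rows $h_j$. With $J=[\,0\ \ I_{p-1}]$, define

$$B=(\mathbf 1+\varepsilon w)\mathbf 1^\top+\varepsilon HJ=[\mathbf 1+\varepsilon w,\ H]\,Y,\qquad Y=\begin{bmatrix}\mathbf 1^\top\\ \varepsilon J\end{bmatrix}. \tag{12}$$

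The event $\mathcal D=\{\max|h_{ij}|\le p\}$ has probability tending to $1$. On it, $|b_{ij}-1|\le p^{-2}$.

In a sequential sweep, the preconditioner depends on $B$ itself. The dominant term $\mathbf 1\mathbf 1^\top$ in (12) makes this dependence weak enough to be removed by a change of variables.

**Lemma 4.4.** Let $p$ be large and even. For every configuration, all fixed nonzero gains $\gamma_j\in[-2/p,\,2+2/p]$ and every $L\ge1$,

$$\mathbb P\big(\mathcal D,\ \rho(T)\le1-e^{-L}\big)\le p^{Cp}e^{-p^2/(56L)}.$$

*Proof.* Relabelling the rows preserves the law of $(w,H)$, and relabelling the columns permutes those of $J$. We may thus use (6). Let $e_*$ be the coordinate vector with $Je_*=0$, and put $\hat J=(I-e_*\mathbf 1^\top)J^\top$. Then

$$\mathbf 1^\top\hat J=0,\qquad J\hat J=I,\qquad Y^{-1}=[e_*,\ \varepsilon^{-1}\hat J].$$

For the parallel schedule, $I-T$ is similar to $(Y\Gamma)[\mathbf 1+\varepsilon w,H]$. The density of the last matrix is at most $(C/\varepsilon)^p$ times that of $G$, so Proposition 4.3 applies.

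We now treat the sequential schedule. The symbol $O_*(\eta)$ denotes a quantity of norm at most $p^{C_0}\eta$, with $C_0$ independent of $\alpha$ and $\gamma$. All estimates hold, for $\alpha$ large, on the complex polydisc $|w_i|,|h_{ij}|\le2p$.

*1st step: a fixed preconditioner.* Let $T_j$ be the product of the first $j$ updates, and let $T_j^0$ be its value for $B=\mathbf 1\mathbf 1^\top$. Put $q_j=\prod_{i\le j}(1-\gamma_i)$. By induction,

$$T_j^0=I-y_j\mathbf 1^\top,\qquad y_j=\sum_{i\le j}\gamma_iq_{i-1}e_i,\qquad\mathbf 1^\top T_j^0=q_j\mathbf 1^\top .$$

Since $|1-\gamma_i|\le1+2/p$, any product of distinct factors $1-\gamma_i$ has modulus at most $e^2$. The same formula then shows that every product of consecutive unperturbed updates has norm at most $Cp$. Expanding in $\varepsilon$, every product of consecutive updates is within $O_*(\varepsilon)$ of its unperturbed value.

Row $j$ of $A=I-T$ is $a_j=\gamma_jb_jT_{j-1}$, and $\sum_{i<j}a_i=\mathbf 1^\top(I-T_{j-1})$. Let $W$ be the deterministic lower triangular matrix with diagonal entries $1/\gamma_j$ and ones below the diagonal. Row $j$ of $WA$ is then

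$$\mathbf 1^\top+\varepsilon(w_j\mathbf 1^\top+h_jJ)\,T_{j-1}.$$

Since $T^0_{j-1}\hat J=\hat J$, the matrix $G'=WAY^{-1}$ has the form $[\mathbf 1+\varepsilon u,\ H']$, with

$$u_j=q_{j-1}w_j+h_jJT^0_{j-1}e_*+O_*(\varepsilon),\qquad H'=H+O_*(\varepsilon). \tag{13}$$

Moreover, $A$ is similar to $\Omega G'$, where $\Omega=YW^{-1}$ is deterministic.

*2nd step: the case $|q_p|\ge\frac12$.* Here $|q_j|\ge1/(2e^2)$ for all $j$. The explicit linear part of the map $(w,H)\mapsto(u,H')$ in (13) is block triangular. Its inverse is $O_*(1)$, and its determinant has modulus at least $(2e^2)^{-p}$.

The remainder is holomorphic on the polydisc. By Cauchy's estimates, its derivative is $O_*(\varepsilon)$ on the convex real domain $[0,1]^p\times[-p,p]^{p(p-1)}$. For $\alpha$ large, the derivative of the whole map is therefore its linear part times $I+X$, with $\|X\|\le p^{-2}$. The map is thus injective on this domain, with Jacobian of modulus at least $(2e^2)^{-p}/4$.

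In addition, $\|H'\|_F^2-\|H\|_F^2=O_*(\varepsilon)$, and the first column of $G'$ lies in $[0,2]^p$. On $\mathcal D$, the density of $G'$ is therefore at most $(C/\varepsilon)^p$ times that of $G$. Proposition 4.3 gives the result.

*3rd step: the case $|q_p|<\frac12$.* The coefficients $q_{j-1}$ in (13) may now be tiny. We restore the missing randomness by a rank-one perturbation that moves a single eigenvalue, as in Brauer's theorem [3].

The resolvent

$$(z-T_p^0)^{-1}=\frac1{z-1}\Big(I-\frac{y_p\mathbf 1^\top}{z-q_p}\Big)$$

is $O_*(1)$ on the circle $|z-q_p|=\frac1{10}$. Hence $T$ has exactly one eigenvalue $z_0$ inside this circle, and $|z_0|\le0.6$. Its spectral projector $\Pi$ is holomorphic in $(w,H)$ and equals $y_p\mathbf 1^\top/(1-q_p)+O_*(\varepsilon)$. The row $\psi=\mathbf 1^\top\Pi=\mathbf 1^\top+O_*(\varepsilon)$ is a left eigenvector for $z_0$, and it is real for real data.

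Let $v$ be uniform on $[0,1]^p$ and independent of $(w,H)$. Set $\tilde A=A+\varepsilon W^{-1}v\psi$. The entries of $W^{-1}$ are $\gamma_j$ on the diagonal and $-\gamma_j\gamma_i\prod_{i<k<j}(1-\gamma_k)$ below it, so $W^{-1}=O_*(1)$. The identity

$$\det(z-\tilde A)=\det(z-A)\Big(1-\frac{\varepsilon\psi W^{-1}v}{z-(1-z_0)}\Big)$$

shows that only the eigenvalue $1-z_0$ moves, and that it moves by $O_*(\varepsilon)$. As $0.6<1-e^{-1}$, the event $\rho(T)\le1-e^{-L}$ still implies $\operatorname{spec}\tilde A\subset\mathcal S_L$.

We have $\psi Y^{-1}=[1+O_*(\varepsilon),\ O_*(1)]$. Therefore $W\tilde AY^{-1}=G'+\varepsilon v\psi Y^{-1}$ has the form (13), with $v_j$ added to $u_j$. This remains true for complex $|v_i|\le2p$. For each fixed $w$, the argument of the 2nd step applies to the variables $(v,H)$, with the coefficients $q_{j-1}$ replaced by $1$. ∎

*Proof of Proposition 4.2. 1st step: choosing $B$.* Equip the gains with the measure $\prod_jd\gamma_j/|\gamma_j|$. Restrict them to the range of Lemma 4.4, with $|\gamma_j|\ge e^{-p^3}$. The total mass is at most $(3p^3)^p$.

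Let $\mathcal V_L(B)$ be the measure of the set of gains for which $\rho(T)\le1-e^{-L}$, summed over the at most $2(p!)^2$ configurations. By Lemma 4.4, Fubini's theorem and Markov's inequality, with probability tending to $1$,

$$\mathcal V_L(B)\le p^{Cp}e^{-p^2/(56L)}\qquad\text{for }L=1,\dots,p. \tag{14}$$

Next, consider the distance from a column of $[\mathbf 1+\varepsilon w,H]$ to the span of the others. For a Gaussian column, it is the modulus of a standard Gaussian variable. For the first column, it is $|\langle\mathbf 1+\varepsilon w,\nu\rangle|$, with $\nu$ an independent uniform unit vector. Each distance is thus at least $p^{-2}$, except with probability at most $Cp^{-2}$. These distances are the reciprocals of the row norms of the inverse matrix. By (12), $\operatorname{cond}(B)\le p^C$ with probability tending to $1$.

We fix a matrix $B$ for which this bound, (14) and $\mathcal D$ all hold.

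*2nd step: the convergence factor.* Suppose that $\rho_\delta(\omega)\le1-e^{-L}$ for an integer $L\in[1,p]$. Every gain vector in the tolerance box lies in $[-2/p,2+2/p]^p$.

We have $I-T=(I+\Gamma B_-)^{-1}\Gamma B$, where $B_-$ is the strictly lower part of $B$ for a sequential schedule and zero for the parallel one. Hence

$$e^{-pL}\le|\det(I-T)|=|\det B|\prod_j|\gamma_j|\le(3p)^p\min_j|\gamma_j|,$$

which gives $|\gamma_j|\ge e^{-p^3}$. The whole box is thus counted in $\mathcal V_L(B)$, and its measure is at least $\delta^p$. By (14),

$$\frac{p^2}{56L}\le Cp\log p+p\log\frac1\delta,$$

and so $L\ge cp/\log(p/\delta)$.

The first statement follows by taking for $L$ the largest integer strictly below this threshold. If that integer is $0$, the statement is trivial.

*3rd step: the cumulative error.* Suppose that $R=\sum_k\|T^k\|$ is finite. Then $\|(z-T)^{-1}\|\le R$ for $|z|\ge1$. It follows that $\rho(T')\le1-1/(4R)$ whenever $\|T'-T\|\le1/(4R)$.

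Products of consecutive updates have norm at most $p^C$. By telescoping, a relative change of at most $\delta$ in the factors changes $T$ by at most $p^C\delta$. Taking $\delta=1/(4Rp^C)$ in the first statement gives

$$\log(12R)\,\log(4Rp^{C+1})\ge cp .$$

For large $p$, this proves the second statement. ∎

### 4.4 Sharpness and a variant with shared constraints

The exponent $p/\log p$ cannot be improved by more than its logarithmic factor.

**Proposition 4.5.** For every invertible $B$ with positive entries, there are an assignment and factors $\omega\in[-1/p,1/p]^p$ such that the parallel schedule satisfies

$$\rho_{1/2}(\omega)\le1-\frac{64^{-p}}{4p^2\operatorname{cond}(B)}.$$

*Proof.* Let $\beta=\max b_{ij}$. Gaussian elimination with complete pivoting provides an assignment and a factorization as in Lemma 3.2, with $K=1$ and $|d_k|\le2^{k-1}\beta$. The pivot $d_k$ is an entry of largest modulus in a Schur complement whose inverse is a submatrix of $B^{-1}$. Hence $|d_k|\ge1/(p\|B^{-1}\|)$.

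Take $\gamma_k=\operatorname{sign}(d_k)\,64^{-k}/(p\beta)$. Lemma 3.2 applies throughout the tolerance box, with $64^{-p}/(2p^2\operatorname{cond}B)\le r\le1$. Finally, $|1-r(1+\xi)|\le1-r/2$. ∎

In [8, Section 3.3.1] it is proposed to give a block access to some constraints of the others. A linear model of such sharing is the parallel iteration $x\leftarrow x-FBx$, where the nonzero entries in row $j$ of $F$ select the constraints read by block $j$. Define $\rho_\delta(F)$ as in Definition 4.1, by perturbing each entry of $F$.

**Proposition 4.6.** The matrix $B$ of Proposition 4.2 can be chosen so that the following also holds. If $F$ has at most $s$ nonzero entries per row, all of modulus in $[e^{-p},e^p]$, then

$$\rho_\delta(F)\ge1-3\exp\Big(-\frac{cp}{s\log(p/\delta)}\Big)\qquad\text{for all }\delta\in(0,\tfrac12].$$

*Proof.* If $F$ is singular, then $\rho(I-FB)\ge1$. Otherwise $FB$ is similar to $(YF)[\mathbf 1+\varepsilon w,H]$, and the bound of Lemma 4.4 holds as in the parallel case.

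There are at most $(p+1)^{sp}$ sparsity patterns. Each nonzero entry, perturbations included, ranges over a set of logarithmic measure at most $5p$. With probability tending to $1$, the analogue of (14) therefore holds for all $s,L\le p$, with $p^{Csp}$ in place of $p^{Cp}$. A tolerance box has measure at least $\delta^{sp}$, and we conclude as in the 2nd step above. ∎

**Discussion on the lower bounds.** In the setting of Proposition 4.6, an inverse polynomial gap $1-\rho_\delta$ with an inverse polynomial tolerance requires $s$ of order at least $p/\log^2p$. For $s=p$, the choice $F=B^\top/\|B\|^2$ achieves both, since $\|I-FB\|=1-\operatorname{cond}(B)^{-2}$. The obstruction therefore comes from the limited access of each block to the constraints.

The bounds are asymptotic in the number of blocks, and the constants have not been optimized. They do not cover factors that vary between sweeps, or acceleration with memory. Nor do we bound the spectral radius at zero tolerance. With complex gains, Friedland's theorem [12] allows $I-\Gamma B$ to be nilpotent whenever all principal minors of $B$ are nonzero.

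## 5 Conclusion

At a regular solution, first-order separability can be replaced by a suitable assignment of the constraints, combined with multiplier exchange and damping. This guarantee can be very expensive. On some polynomially conditioned problems with $p$ scalar blocks, every admissible assignment and schedule needs $e^{cp/\log p}$ sweeps per digit, for fixed factors in $[-1/p,2]$ taken with a constant tolerance. A polynomial guarantee for these architectures must therefore use structure in the coupling, beyond regularity and conditioning.

Three questions remain open. The first is the logarithmic gap between Propositions 4.2 and 4.5. The second is whether the upper bound $e^{Cp}$ can be reached with positive factors only. The third is the cost of the best assignment for a fixed number of large blocks.
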